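\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cl}{cl}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Optimal Denominators for Polymatroid Representations of\\ Strong Exchange Local Poset Greedoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a \emph{local poset greedoid} of rank $R\geq 1$ on which the greedy algorithm solves every linear optimization over the basic words. Streit and Garg proved that it has an aligned polymatroid representation, and their construction has denominator $R+1$. We reduce the denominator to $\min\{c,\max\{1,R-3\}\}$, where $c$ counts the components, other than loops, of the matroid formed by the bases. In particular, there is an integral representation whenever this matroid is connected. The bound is best possible as a function of $c$ and as a function of $R$, and integrality can fail in rank five. The proof rests on a decomposition theorem. When the basis matroid is connected, the greedoid splits along $2$-separations into undirected branching greedoids and matroids in which at most one parallel class has prerequisites.
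\end{abstract}

\section{Introduction}

There are two familiar greedy ways to find a minimum spanning tree. Kruskal's algorithm is explained by a matroid. Prim's algorithm is explained by a \emph{greedoid}, a structure in which a letter may have to wait for others before it can be chosen. In both cases an integral polymatroid decides which steps are legal. A step is legal when it raises the graphic rank by exactly one in the first case, and the number of covered non-root vertices by exactly one in the second. Korte and Lov\'asz \cite{KL85} call greedoids with such an integral \emph{representation} polymatroid greedoids.

Streit and Garg \cite{SG24} showed that the success of the greedy algorithm forces a fractional version of this structure. If a greedoid has the local poset property, which every represented greedoid has, and the greedy algorithm solves every linear optimization over its basic words, then it has an \emph{aligned} representation. Alignment is their substitute for integrality. For a greedoid of rank $R$, their representation takes values in $\frac{1}{R+1}\ZZ$. This leaves the question of whether fractions are needed and, if so, which ones.

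Under these hypotheses the supports of the basic words are the bases of a matroid, the \emph{basis matroid}. We show that its number of components controls the denominator.

\begin{mresult}\label{mr:upper}
Let $\Lambda$ be a local poset greedoid of rank $R\geq 1$ on which the greedy algorithm solves every linear optimization over the basic words. Let $c$ be the number of components of its basis matroid, not counting loops, and put
\[
q=\min\{c,\max\{1,R-3\}\}.
\]
Then $\Lambda$ has an aligned polymatroid representation with values in $\frac1q\ZZ$. In particular, if $c=1$ or $R\leq4$, then $\Lambda$ is a polymatroid greedoid in the integral sense of Korte and Lov\'asz.
\end{mresult}

The hypotheses are those of \cite[Main Result 1]{SG24}. One family of examples shows that neither bound on the denominator can be lowered.

\begin{mresult}\label{mr:lower}
For every $m\geq1$ there is a greedoid satisfying the hypotheses of Main Result~\ref{mr:upper}, with $c=m$ and $R=m+3$, which has no representation, aligned or not, with values in $\frac1k\ZZ$ for any positive integer $k<m$.
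\end{mresult}

For $m=2$ this is a greedoid of rank five on eight letters that has an aligned representation but no integral one.

Most of the work lies in the case $c=1$, where we obtain integrality by decomposing the greedoid. Call a letter \emph{delayed} if no feasible word begins with it. A \emph{split} is a $2$-separation of the basis matroid in which each side has rank at least two and is a union of supports of feasible words.

\begin{mresult}\label{mr:structure}
Let $\Lambda$ be a loopless local poset greedoid of positive rank on which the greedy algorithm solves every linear optimization over the basic words. If its basis matroid is connected, then at least one of the following holds:
\begin{enumerate}
\item Any two delayed letters are parallel in the basis matroid,
\item $\Lambda$ is the undirected branching greedoid of a rooted graph,
\item $\Lambda$ has a split.
\end{enumerate}
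\end{mresult}

A split produces two greedoids of smaller rank that satisfy the same hypotheses, so the theorem can be applied recursively. If the basis matroid is $3$-connected there is no split. The greedy algorithm is then either the matroid greedy algorithm, with at most one letter made to wait, or Prim's algorithm.

\subsection{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the results we cite. Section~\ref{sec:exact} develops two tools, an interior operator and \emph{exact} representations. Section~\ref{sec:connected} proves Main Result~\ref{mr:structure} and deduces integrality in the connected case. Section~\ref{sec:denominators} proves Main Results~\ref{mr:upper} and~\ref{mr:lower}.

\section{Related Work}\label{sec:related}

The greedoids on which the greedy algorithm optimizes all linear objectives are those with the \emph{strong exchange} property \cite{KL84,Goe86}. Polymatroid greedoids and the local poset property come from \cite{KL85}, and \cite{KLS91} is the standard reference for the subject. Schmidt \cite{Sch88} characterized undirected branching greedoids. Szeszl\'er \cite{Sze21} studied local forest greedoids, a subclass of local poset greedoids containing matroids and branching greedoids. We do not assume the local forest property.

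The closest work is \cite{SG24}, from which we take the definition of alignment and the idea of representing a greedoid by a perturbation of its basis rank. That paper also gives integral representations for optimistic interval greedoids whose flat supports are closed under intersection, a class developed further in \cite{SG26}. The intersection condition already fails for the branching greedoid of a long cycle, which our integral case covers.

Several of our techniques are adapted from matroid theory. We find separations by matroid intersection, as in a standard proof of Tutte's linking theorem \cite{Tut65}. We recognize a graph from its vertex stars, in the spirit of Seymour \cite{Sey81}, and we combine representations by the usual rank formula for a parallel connection. Our lower bound uses the classical fact that single-element extensions of a matroid need not be compatible. Its submodular estimate resembles the one in an example of Korte and Lov\'asz \cite{KL88}, adapted in \cite[Appendix B]{SG24}, which has no aligned representation at all.

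\section{Preliminaries}\label{sec:prelim}

All ground sets are finite. We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. The indicator of a statement is $\one(\cdot)$.

\subsection{Matroids}
We follow \cite{Oxl11}. Let $M$ be a matroid on $\Sigma$ with rank function $b$ and closure $\cl$, and put $\lambda(X)=b(X)+b(\Sigma\setminus X)-b(\Sigma)$. The sets with $\lambda(X)=0$ are the \emph{separators}, that is, the unions of components. Sets $X,Y$ are a \emph{modular pair} if $b(X)+b(Y)=b(X\cap Y)+b(X\cup Y)$. Their closures are then a modular pair with intersection $\cl(X\cap Y)$.

A \emph{modular filter} is a nonempty upward closed family $\U\subseteq2^\Sigma$ which contains $X$ whenever it contains $\cl(X)$, and which contains the intersection of any modular pair of its members. Its closed members form a modular cut. We use three classical theorems.

\begin{theorem}[\cite{Cra65}]\label{thm:crapo}
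For every modular filter $\U$ there is an extension of $M$ by an element $p$ in which $X+p$ has rank $b(X)+\one(X\notin\U)$ for all $X\subseteq\Sigma$.
\end{theorem}

\begin{theorem}[\cite{Edm70}]\label{thm:edmonds}
The largest size of a common independent set of two matroids on $S$, with rank functions $r_1$ and $r_2$, is the minimum of $r_1(X)+r_2(S\setminus X)$ over $X\subseteq S$.
\end{theorem}

\begin{theorem}[\cite{Bix74}]\label{thm:bixby}
Every element of a connected non-binary matroid belongs to a $U_{2,4}$-minor.
\end{theorem}

We also need the standard description of $2$-sums \cite[Sections 7.1 and 8.3]{Oxl11}. Let $M$ be connected, and let $(P_1,P_2)$ partition $\Sigma$ with $\lambda(P_1)=1$ and $|P_1|,|P_2|\geq2$. Then $M$ is the $2$-sum of connected matroids $M_i$ on $P_i+p$, where $p$ is a new element. The circuits of $M$ meeting both sides are the sets $(C_1\cup C_2)-p$, where $C_i$ is a circuit of $M_i$ through $p$. If $b_i$ is the rank function of $M_i$ and $X_i=X\cap P_i$, then
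\begin{equation}\label{eq:twosum}
\begin{split}
b(X)&=b_1(X_1)+b_2(X_2)-\one(X_1\text{ and }X_2\text{ both span }p)\\
&=\min\{b_1(X_1)+b_2(X_2),\ b_1(X_1+p)+b_2(X_2+p)-1\}.
\end{split}
\end{equation}

\subsection{Polymatroids}
A \emph{polymatroid rank function} is a monotone submodular function $\rho:2^\Sigma\to\mathbb{R}$ with $\rho(\varnothing)=0$. Its marginal returns $(\rho/X)(y)=\rho(X+y)-\rho(X)$ do not increase as $X$ grows. Suppose that each $e\in\Sigma$ is assigned a subset $S_e$ of some matroid. Then the rank of $\bigcup_{e\in X}S_e$, as a function of $X$, is an integral polymatroid rank function. We say it is \emph{induced} from that matroid.

\subsection{Greedoids}
A \emph{greedoid} $\Lambda$ is a nonempty prefix-closed set of words over $\Sigma$, without repeated letters, such that if $\alpha,\beta\in\Lambda$ and $|\alpha|>|\beta|$, then $\beta x\in\Lambda$ for some letter $x$ of $\alpha$. These words and their supports $\widetilde\alpha$ are called \emph{feasible}. A word without repetitions is feasible exactly when all its prefixes have feasible supports, so we mostly work with sets. The longest words are \emph{basic}, and their length is the rank $R$. A \emph{loop} is a letter in no feasible word. The \emph{continuations} of a feasible set $A$ are
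\[
\Gamma(A)=\{x\notin A\mid A+x\text{ is feasible}\}.
\]
The greedoid has the \emph{local poset property} if $A\cup A'$ and $A\cap A'$ are feasible whenever $A$ and $A'$ are feasible subsets of a common feasible set.

Given real weights on $\Sigma$, the greedy algorithm repeatedly appends a continuation of least weight. The \emph{basis rank} is $b(X)=\max_{\alpha\in\Lambda}|\widetilde\alpha\cap X|$. The sets closed for the greedoid rank are exactly the sets $\Sigma\setminus\Gamma(A)$, so the criterion of Korte and Lov\'asz reads as follows.

\begin{theorem}[\cite{KL84}]\label{thm:KL}
The greedy algorithm finds a basic word of least weight for every weighting if and only if $b$ is the rank function of a matroid in which $\Sigma\setminus\Gamma(A)$ is closed for every feasible set $A$.
\end{theorem}

This matroid is the basis matroid $M$. We call $\Lambda$ an \emph{SELP greedoid} (strong exchange, local poset) if it is a loopless local poset greedoid of positive rank satisfying these equivalent conditions. Independence, closure, connectivity and the rank of a set always refer to $M$.

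A polymatroid rank function $\rho$ is a \emph{representation} of $\Lambda$ if
\[
\Lambda=\{x_1\ldots x_k\mid\rho(\{x_1,\ldots,x_i\})=i\text{ for all }i\leq k\}.
\]
The \emph{flat} $[\alpha]$ of a feasible word $\alpha$ consists of the feasible words that admit the same feasible suffixes as $\alpha$. Flats are ordered by the relations $[\alpha]\sqsubseteq[\alpha\gamma]$, so every cover has the form $[\alpha]\prec[\alpha x]$.

\begin{definition}[Aligned Representation \cite{SG24}]
A representation $\rho$ is \emph{aligned} if there is an order-preserving and cover-preserving map $\varphi$ from the flats to the lattice of $\rho$-closed sets such that $\widetilde\alpha\subseteq\varphi[\alpha]$ and $\rho(\widetilde\alpha)=\rho(\varphi[\alpha])$ for all $\alpha\in\Lambda$. Here $X$ is $\rho$-closed if $(\rho/X)(y)>0$ for all $y\notin X$.
\end{definition}

\section{Exact Representations}\label{sec:exact}

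Throughout this section $\Lambda$ is an SELP greedoid.

\subsection{The Interior Operator}
Let $\tau(X)$, the \emph{interior} of $X$, be the union of the feasible subsets of $X$. Call $X$ \emph{open} if $\tau(X)=X$. These sets are also known as partial alphabets. The operator $\tau$ is monotone, and unions of open sets are open. The next lemma relates it to the basis matroid.

\begin{lemma}[Interior Lemma]\label{lem:int}
Let $X,Y\subseteq\Sigma$, and let $I$ be independent.
\begin{enumerate}
\item $\tau(I)$ is feasible. So the feasible sets are the independent open sets.
\item $\tau(\cl(X))=\cl(\tau(X))$ and $\tau(X)=X\cap\tau(\cl(X))$. So $X$ is open if and only if $\cl(X)$ is, and spanning sets are open.
\item $\tau(X)$ is a separator of $M|X$.
\item If $X,Y$ are a modular pair, then $\tau(X\cap Y)=\tau(X)\cap\tau(Y)$.
\item If $e,f$ are distinct letters of a basis $B$ of $M$, then $e\in\tau(B-f)$ or $f\in\tau(B-e)$.
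\end{enumerate}
\end{lemma}
\begin{proof}
An independent set lies in a feasible set, so (1) follows from the local poset property.

Let $I$ be a basis of $X$, and put $A=\tau(I)$. Since $I$ avoids $\Gamma(A)$, so does $\cl(X)$ by Theorem~\ref{thm:KL}. By exchange, $\tau(I)$ is therefore a largest feasible subset of $\cl(X)$. Applying this observation to a basis of $\cl(A)$ shows that every basis of $\cl(A)$ is feasible. As there are no loops, $\cl(A)$ is open.

Suppose that a feasible word over $\cl(X)$ has a first letter $y$ outside $\cl(A)$. Extend the preceding letters to a basis $I'$ of $\cl(A)$. Then $I'+y$ is independent and open, hence feasible, and it is larger than $A$. This is impossible, so $\tau(\cl(X))=\cl(A)$. Each $y\in X\cap\cl(A)$ lies in a basis of $\cl(A)$ contained in $A+y$. Hence $\tau(X)=X\cap\cl(A)$, which proves (2).

We have also shown that every basis $I$ of $X$ contains a basis of $\tau(X)$. Choosing $I$ to contain a basis of $X\setminus\tau(X)$ gives (3).

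For (4), let $e\in\tau(X)\cap\tau(Y)$. Take a basis of $X\cap Y$ containing $e$, and extend it to bases $I_X$ of $X$ and $I_Y$ of $Y$. By modularity $I_X\cup I_Y$ is independent. So $\tau(I_X)\cap\tau(I_Y)$ is feasible by the local poset property, and it contains $e$ by (2). The reverse inclusion is monotonicity.

For (5), take whichever of $e,f$ comes first in a feasible ordering of $B$.
\end{proof}

Write $Z=\Sigma\setminus\Gamma(\varnothing)$ for the set of delayed letters, and call the other letters \emph{free}. Then $Z$ is a proper closed set and $\tau(Z)=\varnothing$. Moreover, $X\setminus\tau(X)\subseteq Z$ for every $X$. By (2) and (4),
\[
\U_e=\{X\subseteq\Sigma\mid e\in\tau(\cl(X))\}
\]
is a modular filter for every letter $e$. Finally, if $A$ is feasible, then a basis of $\Sigma\setminus\Gamma(A)$ containing $A$ has interior $A$. So (2) gives
\begin{equation}\label{eq:kernel}
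\tau(\Sigma\setminus\Gamma(A))=\cl(A).
\end{equation}

For a feasible set $A$ and a set $T$ disjoint from it, the minor $(\Lambda/A)|T$ is the greedoid whose feasible sets are those $X\subseteq T$ with $A\cup X$ feasible.

\begin{lemma}\label{lem:minor}
Let $A$ be feasible, and let $T\subseteq\Sigma\setminus\cl(A)$ be nonempty with $A\cup T$ open. Then $(\Lambda/A)|T$ is an SELP greedoid with basis matroid $(M/A)|T$ and interior operator $X\mapsto\tau(A\cup X)\setminus A$.
\end{lemma}
\begin{proof}
Every basis of $A\cup T$ is feasible, so the minor has the same bases as the loopless matroid $(M/A)|T$. It inherits the local poset property. Each of its sets of non-continuations is the intersection of $T$ with a closed set containing $A$, so Theorem~\ref{thm:KL} applies. If $y\in\tau(A\cup X)\setminus A$, extend $A+y$ to a basis $I$ of $A\cup X$. Then $\tau(I)$ is feasible and contains $A+y$, so $y$ is in the interior of $X$ in the minor. The converse is immediate.
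\end{proof}

\subsection{Exactness}
All the representations we construct have the following property.

\begin{definition}[Exactness]
A polymatroid rank function $\rho$ is \emph{exact} for $\Lambda$ if $\rho(X)\geq b(X)$ for all $X$, with equality if and only if $X$ is open.
\end{definition}

\begin{proposition}\label{prop:aligned}
An exact function is an aligned representation.
\end{proposition}
\begin{proof}
Let $A$ be feasible, so that $\rho(A)=|A|$. If $y\in\cl(A)$, then $A+y$ is open and $(\rho/A)(y)=0$. Otherwise $(\rho/A)(y)\geq1$, with equality exactly when $A+y$ is feasible. By induction on the length of a word, $\rho$ is a representation. Also, $\cl(A)$ is $\rho$-closed and has value $|A|$.

Put $\varphi[\alpha]=\cl(\widetilde\alpha)$. This is well defined by Eq.~\ref{eq:kernel}, and it preserves order. Suppose that $\alpha x$ is feasible and $Y$ is a $\rho$-closed set with $\varphi[\alpha]\subsetneq Y\subseteq\varphi[\alpha x]$. Then $\rho(Y)\geq b(Y)=|\alpha|+1=\rho(\varphi[\alpha x])$, so $Y=\varphi[\alpha x]$. Thus $\varphi$ preserves covers.
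\end{proof}

The two building blocks in Main Result~\ref{mr:structure} have integral exact representations.

\begin{example}[One Delayed Parallel Class]\label{ex:point}
Suppose $b(Z)\leq1$. If $Z=\varnothing$, then $b$ is exact. Otherwise fix $e\in Z$. By Lemma~\ref{lem:int}(2), a set is open exactly when it avoids $Z$ or belongs to $\U_e$. Extend $M$ by the element $p$ given by $\U_e$, and assign $\{x,p\}$ to each $x\in Z$ and $\{x\}$ to every other letter $x$. The induced function is $b(X)+\one(X\cap Z\neq\varnothing,\ X\notin\U_e)$, which is exact.
\end{example}

\begin{example}[Undirected Branching Greedoid]\label{ex:graph}
Let $G$ be a connected loopless graph with a root. The feasible sets of its undirected branching greedoid are the edge sets of the subtrees containing the root, and its basis matroid is the cycle matroid. Let $\nu(X)$ count the non-root vertices covered by $X$. Then $\nu(X)-b(X)$ counts the components of the subgraph formed by $X$ that miss the root. So the usual representation $\nu$ is exact.
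\end{example}

\section{Connected Basis Matroids}\label{sec:connected}

Throughout this section $\Lambda$ is an SELP greedoid and $M$ is connected. Along with Main Result~\ref{mr:structure}, we prove the following.

\begin{theorem}\label{thm:integral}
Every SELP greedoid with a connected basis matroid has an integral exact representation.
\end{theorem}

Section~\ref{sub:glue} shows that exact representations can be glued along a split. When $b(Z)\geq2$, Section~\ref{sub:find} finds a split unless $Z$ is a connected hyperplane. Section~\ref{sub:graph} constructs a graph in the remaining case.

\subsection{Gluing Along a Split}\label{sub:glue}
In our notation, a split is a partition $(P_1,P_2)$ of $\Sigma$ into open sets of rank at least two with $\lambda(P_1)=1$. Write $M$ as the corresponding $2$-sum of $M_1$ and $M_2$. Both have rank less than $R$.

\begin{proposition}\label{prop:glue}
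Given a split, there are SELP greedoids $\Lambda_i$ on $P_i+p$, with basis matroids $M_i$ and delayed sets $Z\cap P_i$, such that the following holds. If $\rho_i$ is exact for $\Lambda_i$ for $i=1,2$, then
\begin{equation}\label{eq:glue}
\rho(X)=\min\{\rho_1(X_1)+\rho_2(X_2),\ \rho_1(X_1+p)+\rho_2(X_2+p)-1\}
\end{equation}
is exact for $\Lambda$.
\end{proposition}
\begin{proof}
Take a feasible ordering of a basis of $P_2$, and consider its shortest prefix that spans $p$ in $M_2$. Let $y$ be the last letter of this prefix and $A$ the set of earlier letters. Define $\Lambda_1=(\Lambda/A)|(P_1+y)$, renaming $y$ as $p$. By Eq.~\ref{eq:twosum} and Lemma~\ref{lem:minor}, this is an SELP greedoid with basis matroid $M_1$ in which $p$ is free. Define $\Lambda_2$ symmetrically. We record three facts, which also hold with the indices exchanged.

(i) If $X$ is open, then so is $X_1$, except possibly when $X_2$ spans $p$ and $X_1$ does not. Indeed, outside this case Eq.~\ref{eq:twosum} shows that $X,P_1$ are a modular pair.

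(ii) A set $X_1\subseteq P_1$ is open in $\Lambda_1$ if and only if it is open in $\Lambda$. The former means that $X_1\cup A$ is open, so this follows from (i). In particular, the delayed set of $\Lambda_1$ is $Z\cap P_1$.

(iii) If $Y\subseteq P_2$ is open and spans $p$, then $X_1\cup Y$ is open if and only if $X_1+p$ is open in $\Lambda_1$. To see this, note that $X_1\cup P_2$ and the open set $P_1\cup Y$ are a modular pair. So $X_1\cup Y$ is open if and only if $X_1\cup P_2$ is. This condition does not depend on $Y$, and we may take $Y=A+y$.

The function $\rho$ is monotone, and it is normalized because $\rho_i(\{p\})=1$. It is obtained from the submodular function
\[
Y\mapsto\rho_1(Y\cap(P_1+p))+\rho_2(Y\cap(P_2+p))-\one(p\in Y)
\]
on subsets of $\Sigma+p$ by minimizing over the membership of $p$. Hence it is submodular.

Comparing Eqs.~\ref{eq:twosum} and~\ref{eq:glue} gives $\rho\geq b$. Equality holds at $X$ exactly when some term attaining the minimum in Eq.~\ref{eq:twosum} has both its arguments open. If neither or both of $X_1,X_2$ span $p$, this says that $X_1$ and $X_2$ are open. By (i) and (ii), that is equivalent to $X$ being open. If only $X_2$ spans $p$, then both terms attain the minimum. Since $p$ is free, equality then says that $X_1+p$ and $X_2$ are open. By (i)--(iii), this is again equivalent to $X$ being open. The last case is symmetric.
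\end{proof}

\subsection{Finding a Split}\label{sub:find}
By Lemma~\ref{lem:int}(5), two letters of a basis cannot each wait for the other. Matroid intersection turns this restriction into a separation.

\begin{lemma}\label{lem:link}
If $e$ and $f$ lie in different components of $M|Z$, then some $P\subseteq\Sigma$ has $\lambda(P)=1$, $e\in\tau(P)$, and $f\in\tau(\Sigma\setminus P)$.
\end{lemma}
\begin{proof}
Extend $M$ by the element $p$ given by $\U_e$. Since $e$ is delayed, $\{e,p\}$ has rank two. Contracting this set and deleting $f$ gives a matroid on $\Sigma-e-f$ with rank function
\[
r_e(X)=b(X+e)-1-\one(e\in\tau(X+e)).
\]
A set $L$ is independent in it exactly when $L+e$ is independent in $M$ and $e\notin\tau(L+e)$. Define $r_f$ in the same way.

Suppose $L$ is a common independent set of size $R-2$. By Lemma~\ref{lem:int}(5), $L+e+f$ is not a basis. So it lies in $\cl(L+e)$ and contains a circuit $C$ through $e$ and $f$. By Lemma~\ref{lem:int}(2) and (3), the interior of $L+e+f$ misses $e$, and hence all of $C$. Then $C\subseteq Z$, contrary to the choice of $e$ and $f$.

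Theorem~\ref{thm:edmonds} now gives a set $P$, containing $e$ but not $f$, with $r_e(P-e)+r_f((\Sigma\setminus P)-f)\leq R-3$. That is,
\[
\lambda(P)+1\leq\one(e\in\tau(P))+\one(f\in\tau(\Sigma\setminus P)).
\]
Connectivity gives $\lambda(P)\geq1$, and the lemma follows.
\end{proof}

The two sides need not be open. A minimal choice repairs this.

\begin{proposition}\label{prop:disconnected}
If $M|Z$ has at least two components, then $\Lambda$ has a split.
\end{proposition}
\begin{proof}
Choose $e,f$ in different components, and let $P_f$ be given by Lemma~\ref{lem:link}. Take $P\subseteq P_f$ minimal subject to $\lambda(P)=1$ and $e\in\tau(P)$, and put $P'=\Sigma\setminus P$. Since $\tau(P)$ is a separator of $M|P$,
\[
\lambda(\tau(P))\leq b(\tau(P))+b(P\setminus\tau(P))+b(P')-R=1.
\]
So $P$ is open by minimality. Also $f\in\tau(P')$. Each side thus contains a delayed letter and a free letter, and has rank at least two. It remains to prove that $P'$ is open.

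We first show that no circuit $C\subseteq Z$ meets both sides. Otherwise write $C=(C_1\cup C_2)-p$ in the $2$-sum along $(P,P')$. Let $C_2'$ be a circuit of $M_2$ through $p$ and a free letter of $P'$. The circuit $(C_1\cup C_2')-p$ lies in $C\cup P'$, contains a free letter, and meets $C$. Hence $C\subseteq\tau(C\cup P')$ by Lemma~\ref{lem:int}(3). Likewise $C\subseteq\tau(C\cup P)$, because $C$ meets the open set $P$. By Eq.~\ref{eq:twosum}, $C\cup P$ and $C\cup P'$ are a modular pair. So their intersection $C$ is open, contradicting $\tau(Z)=\varnothing$.

Thus any $g\in Z\cap P'$ lies in a different component of $M|Z$ from $e$. Let $P_g$ be given by Lemma~\ref{lem:link} for $e$ and $g$. Both $P\cap P_g$ and $P\cup P_g$ contain $e$ and avoid $g$, so
\[
2\leq\lambda(P\cap P_g)+\lambda(P\cup P_g)\leq\lambda(P)+\lambda(P_g)=2.
\]
The second inequality is a sum of two submodular inequalities for $b$, so both are tight. In particular $P,P_g$ are a modular pair, and $e\in\tau(P\cap P_g)$. Minimality gives $P\subseteq P_g$. Therefore $g\in\tau(\Sigma\setminus P_g)\subseteq\tau(P')$, and $P'$ is open.
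\end{proof}

When the delayed letters are connected, we split off a set of free letters instead.

\begin{proposition}\label{prop:corank}
If $M|Z$ is connected and $2\leq b(Z)\leq R-2$, then $\Lambda$ has a split.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:int}(3), every non-open set $X\supseteq Z$ satisfies
\begin{equation}\label{eq:nonopen}
\tau(X)=X\setminus Z\qquad\text{and}\qquad b(X)=b(Z)+b(X\setminus Z).
\end{equation}
Let $H$ be a maximal non-open closed set containing $Z$. It is a hyperplane, since otherwise it is the intersection of a modular pair of open sets $H+x$ and $H+y$. Put $W=H\setminus Z$ and $D=\Sigma\setminus H$. Then $b(W)=R-1-b(Z)\geq1$. Partition $D$ into classes $D_1,\ldots,D_k$ of letters parallel in $M/W$. We have $k\geq2$, since otherwise $\lambda(Z)=0$. For $x\in D$ define
\[
\W_x=\{X\subseteq W\mid Z\cup X+x\text{ is open}\}.
\]
As $b(Z\cup X+x)=b(Z)+b(X)+1$, this is a modular filter of $M|W$.

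\medskip\noindent\emph{Step 1. If $x,y\in D$ lie in different classes, then every independent $L\subseteq W$ of size $b(W)-1$ belongs to $\W_x\cup\W_y$.}
Suppose not. Choose $a\in W\setminus\cl(L)$, and put $T=\{x,y,a\}$. Then $L\cup T$ is independent, and for each $t\in T$ the set $Z\cup L+t$ is non-open of rank $R-1$. For each pair $\pi\subset T$, the set $Z\cup L\cup\pi$ spans $M$. Otherwise it has the same closure as one of those non-open sets, and Eq.~\ref{eq:nonopen} gives it rank $R$ after all.

Let $I$ be a basis of $Z$. The unique circuit in $I\cup L\cup T$ contains some $e_1\in I$. Since $M|Z$ is connected of rank at least two, some $e_3\in Z$ lies outside $\cl(\{e_1\})\cup\cl(I-e_1)$. Its fundamental circuit with respect to $I$ contains $e_1$ and another letter $e_2\in I$. Any two of $e_1,e_2,e_3$ then extend $I-e_1-e_2$ to a basis of $Z$.

Put $J=L\cup(I-e_1-e_2)$, and say that a pair $\pi\subset T$ \emph{reaches} $e_i$ if $e_i\in\tau(J\cup\pi+e_i)$. For $i\neq j$ the set $J\cup\pi+e_i+e_j$ is a basis of $M$. By Lemma~\ref{lem:int}(5), each of the three pairs reaches at least two of the three letters. This makes at least six incidences.

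On the other hand, $J\cup T$ is independent of size $R-1$. Its closure contains at most one $e_i$, since with two it would contain $Z$ and span $M$. Suppose that a letter $e_i$ outside this closure is reached by two pairs, with common letter $t$. Lemma~\ref{lem:int}(4), applied inside the independent set $J\cup T+e_i$, gives $e_i\in\tau(J+t+e_i)\subseteq\tau(Z\cup L+t)$. This contradicts Eq.~\ref{eq:nonopen}. So there are at most $3+1+1$ incidences, a contradiction.

\medskip\noindent\emph{Step 2. Partitioning $W$.}
Any two separators are a modular pair, so $\W_x$ contains a least separator $S_x$ of $M|W$. We claim that $S_x\cap S_y=\varnothing$ when $x,y$ lie in different classes. We may assume that both sets are nonempty, so that neither filter contains $\varnothing$. Extending by Theorem~\ref{thm:crapo} and contracting the new element shows that $b(X)-\one(X\in\W_x)$ and $b(X)-\one(X\in\W_y)$ are matroid rank functions on $W$. By Step 1 they have no common independent set of size $b(W)-1$. So Theorem~\ref{thm:edmonds} gives $X\subseteq W$ with
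\[
b(X)+b(W\setminus X)-\one(X\in\W_x)-\one(W\setminus X\in\W_y)\leq b(W)-2.
\]
Then $X$ is a separator of $M|W$ with $S_x\subseteq X$ and $S_y\subseteq W\setminus X$, which proves the claim.

Next, for all $x,y\in D$,
\begin{equation}\label{eq:span}
y\in\cl(Z\cup S_x\cup S_y+x).
\end{equation}
Otherwise the open sets $Z\cup S_x+x$ and $Z\cup S_y+y$ are a modular pair. Their intersection is then an open set between $Z$ and $H$, contrary to Eq.~\ref{eq:nonopen} for $H$.

The sets $W_i=\bigcup_{x\in D_i}S_x$ are disjoint separators of $M|W$. Let $W_0$ be the rest of $W$. By Eq.~\ref{eq:span}, $\Sigma\setminus W_0$ is spanned by $Z\cup(W\setminus W_0)+x$ for any $x\in D$, and so has rank $R-b(W_0)$. Connectivity gives $W_0=\varnothing$. After renumbering, $W_1\neq\varnothing$.

\medskip\noindent\emph{Step 3. The split.}
Put $P=W_1\cup D_1$. It consists of free letters, so it is open. Fix $x\in D_1$ and $y\in D_2$. By Eq.~\ref{eq:span}, $\Sigma\setminus P$ is spanned by its open subset $Z\cup(W\setminus W_1)+y$. So it is open of rank $R-b(W_1)$. The class $D_1$ lies in the closures of both $W+x$ and $Z\cup W_1+x$. These two sets are a modular pair, so $D_1\subseteq\cl(W_1+x)$ and $b(P)=b(W_1)+1$. Hence $\lambda(P)=1$, and both sides have rank at least two.
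\end{proof}

\subsection{Recovering the Graph}\label{sub:graph}
The binary alternative in the next statement is there to carry the induction.

\begin{proposition}\label{prop:graph}
Suppose $Z$ is a hyperplane. If $M$ is binary, or if $M|Z$ is connected of rank at least two, then $\Lambda$ is an undirected branching greedoid.
\end{proposition}
\begin{proof}
We induct on $R$. If $R\leq2$, then the hypothesis makes $M$ binary. For $R=1$ the graph consists of parallel edges at the root. For $R=2$ there are exactly three parallel classes. The graph is then a triangle with parallel edges, with $Z$ opposite the root. Now let $R\geq3$.

Suppose first that $M|Z$ is disconnected, so that $M$ is binary. Proposition~\ref{prop:disconnected} gives a split. The greedoids $\Lambda_i$ of Proposition~\ref{prop:glue} have connected binary basis matroids, whose ranks satisfy $R_1+R_2=R+1$. Since
\[
R-1=b(Z)\leq b(Z\cap P_1)+b(Z\cap P_2)\leq(R_1-1)+(R_2-1)=R-1,
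\]
their delayed sets are hyperplanes. By induction they are the branching greedoids of rooted graphs, in each of which $p$ meets the root. Glue these graphs along $p$, root to root, and delete $p$. Applied to their vertex counting functions, Eq.~\ref{eq:glue} gives the vertex counting function of the glued graph. This function therefore represents both $\Lambda$ and the branching greedoid of the glued graph, so the two are equal.

Now suppose that $M|Z$ is connected. Fix a free letter $x$, and let $D$ be the set of free letters outside $\cl(\{x\})$. It is nonempty because $M$ is connected. For $y\in D$, Lemma~\ref{lem:minor} gives an SELP greedoid $\Lambda_y=(\Lambda/\{x\})|(Z+y)$ of rank $R-1$. Its basis matroid $N_y$ is loopless and has $M|Z$ as a spanning restriction, so it is connected. Its delayed set is
\[
Z'=\{e\in Z\mid\{x,e\}\text{ is not feasible}\},
\]
which does not depend on $y$.

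\medskip\noindent\emph{Step 1. $Z'$ is a hyperplane of $N_y$, and $\cl(Z'+y)$ is an open hyperplane of $M$ avoiding $x$.}
Work in the restriction of $\Lambda$ to the spanning set $Z+x+y$. Its basis matroid is connected, because some circuit in it contains $x$ and $y$ and meets $Z$. Let $A$ be a maximal feasible set of the restriction with $x\notin\cl(A)$. Every continuation of $A$ then lies in $\cl(A+x)$. The non-continuations form a proper closed set $F$. By Eq.~\ref{eq:kernel} and Lemma~\ref{lem:int}(3), $F\setminus\cl(A)$ has rank at most $R-1-|A|$. Its complement is nonempty and lies in $\cl(A+x)$. Connectivity forces $F\setminus\cl(A)=\varnothing$, so $A+x$ is a basis.

The set $A$ contains a free letter, which must be $y$. If $\{x,e\}$ were feasible for some $e\in A-y$, then $\{e\}=\{x,e\}\cap A$ would be feasible by the local poset property. So $A-y\subseteq Z'$. Since $Z'$ is a proper closed set of $N_y$ and $|A-y|=R-2$, the set $A-y$ is a basis of $Z'$. Thus $\cl(Z'+y)=\cl(A)$, and both assertions follow.

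\medskip\noindent\emph{Step 2. $N_y$ is binary.}
Otherwise Theorem~\ref{thm:bixby} gives an independent set $J\subseteq Z$ of size $R-3$ and letters $e_1,e_2,e_3\in Z$ such that $\{y,e_1,e_2,e_3\}$ is a $U_{2,4}$ in $N_y/J$. For $t\in\{x,y\}$ and $i\neq j$, the set $J+t+e_i+e_j$ is a basis of $M$. By Lemma~\ref{lem:int}(5), each such $t$ satisfies $e_i\in\tau(J+t+e_i)$ for at least two indices $i$. Some index $i$ therefore serves both $x$ and $y$. As $J+x+y+e_i$ is independent, Lemma~\ref{lem:int}(4) gives $e_i\in\tau(J+e_i)$. This contradicts $\tau(Z)=\varnothing$.

\medskip\noindent\emph{Step 3. The graph.}
By induction, $\Lambda_y$ is the branching greedoid of a connected graph $G_y$, in which $y$ joins the root $u$ to a vertex $v_y$. The graph $G_y-y$ is $2$-connected on $R$ vertices, and its branching greedoid $(\Lambda/\{x\})|Z$ does not depend on $y$. This greedoid determines the graph. Indeed, the star of the root is the set of free letters, and by $2$-connectivity the other stars are the complements of the open hyperplanes. So we may identify all the graphs $G_y-y$ with one graph $G_0$.

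Form $G$ from $G_0$ by adding a new root $s$. Let each letter of $\cl(\{x\})$ join $s$ to $u$, and let each $y\in D$ join $s$ to $v_y$. For a vertex $v\neq s$, let $H_v$ be the set of edges of $G$ avoiding $v$. We claim that $H_v$ is an open hyperplane of $M$.

If $v\neq u$, let $Y$ be the edge set of $G_0-v$. Then $Y+x$ is open of rank $R-1$. For every $y\in D$, the set $\cl(Y+x)$ meets $Z+y$ in the $N_y$-closure of $Y$, which is the edge set of $G_y-v$. Hence $\cl(Y+x)=H_v$.

The edge set of $G_0-u$ is $Z'$. By Step 1, each $\cl(Z'+y)$ with $y\in D$ is an open hyperplane that avoids $\cl(\{x\})$ and meets $Z$ in $Z'$. If two of these hyperplanes were distinct, the corresponding sets $Z'+y$ and $Z'+y'$ would be a modular pair. The nonempty set $Z'\subseteq Z$ would then be open, which is impossible. So they coincide, and they equal $H_u$.

\medskip\noindent\emph{Step 4. The feasible sets.}
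Adding to an independent set an edge that covers a new vertex $v\neq s$ preserves independence, because $H_v$ is closed. So the spanning trees of $G$, which have $R$ edges, are bases and are feasible. Next, suppose that $X$ is feasible and that a vertex $v\neq s$ meets exactly one edge $e$ of $X$. Then $X,H_v$ are a modular pair, so $X-e$ is feasible. Pruning leaves in this way shows that every subtree containing $s$ is feasible.

Conversely, let $T$ be such a subtree, possibly with no edges, and let $e\in\Gamma(T)$. If both ends of $e$ lie in $T$, then growing $T$ to a spanning tree extends $T+e$ to an independent set of size $R+1$. If neither does, then $e\in Z$, and pruning $T$ shows that $\{e\}$ is feasible. Both are impossible. So $T+e$ is a subtree containing $s$, and $\Lambda$ is the branching greedoid of $G$.
\end{proof}

\begin{proof}[Proof of Main Result~\ref{mr:structure}]
If $b(Z)\leq1$, the first alternative holds. Otherwise Propositions~\ref{prop:disconnected} and~\ref{prop:corank} give a split unless $Z$ is a hyperplane and $M|Z$ is connected. In that case Proposition~\ref{prop:graph} applies.
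\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
Induct on the rank and apply Main Result~\ref{mr:structure}. Examples~\ref{ex:point} and~\ref{ex:graph} handle the first two alternatives. Proposition~\ref{prop:glue} handles the third, since Eq.~\ref{eq:glue} preserves integrality.
\end{proof}

\section{Optimal Denominators}\label{sec:denominators}

In a disconnected basis matroid, several components may wait for different conditions on the same component. Each condition has an integral encoding, and the fractions come from averaging these encodings.

\subsection{The Upper Bound}
Let $\Lambda$ be an SELP greedoid whose basis matroid has components $\Sigma_1,\ldots,\Sigma_c$. We can number them so that every $O_j=\Sigma_1\cup\cdots\cup\Sigma_j$ is open, starting from $O_0=\varnothing$. Indeed, if $O_j\neq\Sigma$ is open, then a basis of it has a continuation. Adding the component of that letter gives an open set by Lemma~\ref{lem:int}(3).

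Let $\Lambda_j$ be the minor obtained by contracting a basis of $O_{j-1}$ and restricting to $\Sigma_j$. It is an SELP greedoid with connected basis matroid $M|\Sigma_j$. For $i>j$ put
\[
\U_{ij}=\{Y\subseteq\Sigma_j\mid\Sigma_i\subseteq\tau(Y\cup(\Sigma\setminus\Sigma_j))\}.
\]
This is a modular filter of $M|\Sigma_j$ by Lemma~\ref{lem:int}(2) and (4). Write $X_j=X\cap\Sigma_j$. Call $X$ \emph{$j$-admissible} if $X_j$ is open in $\Lambda_j$, and $X_j\in\U_{ij}$ for every $i>j$ with $X_i\neq\varnothing$.

\begin{lemma}\label{lem:admissible}
A set is open if and only if it is $j$-admissible for every $j$.
\end{lemma}
\begin{proof}
Put $X^j=X\cup(\Sigma\setminus\Sigma_j)$. Two sets that are nested within each component form a modular pair. So repeated use of Lemma~\ref{lem:int}(4) gives $\tau(X)=\bigcap_j\tau(X^j)$.

Let $e\in X_i$. If $j>i$, then $e\in\tau(X^j)$ because $O_i\subseteq X^j$. If $j<i$, then $e\in\tau(X^j)$ exactly when $X_j\in\U_{ij}$, by Lemma~\ref{lem:int}(3). Finally, $X^i$ and $O_i$ are a modular pair, so $e\in\tau(X^i)$ exactly when $e\in\tau(O_{i-1}\cup X_i)$. By Lemmas~\ref{lem:int}(2) and~\ref{lem:minor}, this says that $e$ is in the interior of $X_i$ in $\Lambda_i$.
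\end{proof}

\begin{proof}[Proof of Main Result~\ref{mr:upper}]
We may delete the loops. Restoring them with marginal return zero adds them to every $\rho$-closed set, which preserves both representation and alignment.

For each $j$ we construct a list of at most $q$ integral polymatroid rank functions on $\Sigma$ with two properties. Each is at least $b(X_j)$ at every $X$, and all of them equal $b(X_j)$ exactly when $X$ is $j$-admissible.

Let $\rho_j$ be the integral exact representation of $\Lambda_j$ from Theorem~\ref{thm:integral}. One list with the two properties is
\[
\rho_j(X_j),\qquad\text{and}\qquad b(X_j)+\one(X_i\neq\varnothing,\ X_j\notin\U_{ij})\quad\text{for }i>j.
\]
The function with index $i$ is induced from the extension of $M|\Sigma_j$ given by $\U_{ij}$, with the new element assigned to each letter of $\Sigma_i$. This list has $c-j+1$ members. That is at most $q$ if $j=c$. It is also at most $q$ if $b(\Sigma_j)\geq4$, since then $c\leq R-3$.

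So suppose that $j<c$ and $b(\Sigma_j)\leq3$. Any two closed subsets of $\Sigma_j$ with a common letter are a modular pair. Hence each $e\in\Sigma_j$ lies in a least closed set $F_e$ that is open in $\Lambda_j$. Put $\overline X_j=\bigcup_{e\in X_j}F_e$. By Lemma~\ref{lem:int}(2), $X_j$ is open in $\Lambda_j$ exactly when $\overline X_j\subseteq\cl(X_j)$. If $b(\Sigma_j)=3$, use the induced functions
\[
b(\overline X_j)+\one(X_i\neq\varnothing,\ \overline X_j\notin\U_{ij})\quad\text{for }i>j.
\]
There are at most $c-1\leq R-3$ of them. If $b(\Sigma_j)\leq2$, then any two closed subsets of $\Sigma_j$ are a modular pair, so $\U_{ij}$ has a least closed member $F_{ij}$. Here the single induced function
\[
b\Big(\overline X_j\cup\bigcup\{F_{ij}\mid i>j,\ X_i\neq\varnothing\}\Big)
\]
suffices.

Pad the $j$th list to length $q$ with copies of $b(X_j)$. Let $\rho$ be $\frac1q$ times the sum of all functions in all lists. Then $\rho(X)\geq\sum_jb(X_j)=b(X)$, and by Lemma~\ref{lem:admissible} equality holds exactly on the open sets. So $\rho$ is exact, and Proposition~\ref{prop:aligned} completes the proof.
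\end{proof}

\subsection{The Lower Bound}
We choose $m$ modular filters of a uniform matroid that share two hyperplanes and are distinguished by others. The shared hyperplanes bound the value of the delayed set from above, and the others bound it from below.

\begin{proof}[Proof of Main Result~\ref{mr:lower}]
Take disjoint two-element sets $A_0,\ldots,A_m$ and a further set $Z=\{z_1,\ldots,z_m\}$. Let $M$ be the direct sum of the uniform matroid of rank four on $\Sigma_1=A_0\cup\cdots\cup A_m+z_1$ with the coloops $z_2,\ldots,z_m$. It has $m$ components and rank $m+3$.

For $1\leq i\leq m$, let $\U_i$ consist of the subsets of $\Sigma_1$ with at least four letters, together with the triples $A_t+z_1$ for which $t=0$ or $t\geq i$. Two distinct such triples meet in $\{z_1\}$, so they are not a modular pair. If a spanning subset of $\Sigma_1$ forms a modular pair with $Y\subseteq\Sigma_1$, then their intersection spans $Y$. Thus $\U_i$ is a modular filter. Write $X_1=X\cap\Sigma_1$, and declare an independent set $X$ feasible if $X_1\in\U_i$ for every $z_i\in X$.

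The empty set is feasible. To verify exchange, let $X,Y$ be feasible with $|Y|>|X|$. If $|Y_1|>|X_1|$, then any letter of $Y_1\setminus X_1$ other than $z_1$ continues $X$. If there is no such letter, then $Y_1=X_1+z_1$ and $z_1$ continues $X$. If instead $|Y_1|\leq|X_1|$, then $Y\setminus X$ contains a coloop $z_i$, so $Y_1\in\U_i$. Either $X_1\in\U_i$ and $z_i$ continues $X$, or $X_1,Y_1$ are distinct triples and any letter of $Y_1\setminus X_1$ does. So we have defined a greedoid.

It has the local poset property because subsets of an independent set form modular pairs. Every basis of $M$ is feasible, so its basis rank is the rank function of $M$. The non-continuations of a feasible set include either all of $\Sigma_1$ or at most three of its letters, so they form a closed set. By Theorem~\ref{thm:KL}, the greedy algorithm solves every linear optimization.

Let $\rho$ be any representation with values in $\frac1k\ZZ$. The sets $A_0\cup Z$ and $A_m\cup Z$ are feasible, and their union contains a basis. Submodularity and monotonicity give
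\begin{equation}\label{eq:upper}
\rho(Z)\leq2(m+2)-(m+3)=m+1.
\end{equation}

For each $i$ there are feasible sets $X\subseteq X'$, avoiding $z_i$ and containing $z_1,\ldots,z_{i-1}$, such that $z_i$ continues $X'$ but not $X$. For $i=1$ take $X=\varnothing$ and $X'=A_0$. For $i\geq2$ take $X=A_{i-1}\cup\{z_1,\ldots,z_{i-1}\}$, and obtain $X'$ by adding a letter of $A_0$. Then $(\rho/X)(z_i)\geq(\rho/X')(z_i)=1$, while $(\rho/X)(z_i)\neq1$. Hence
\[
(\rho/\{z_1,\ldots,z_{i-1}\})(z_i)\geq(\rho/X)(z_i)\geq1+\frac1k.
\]
Summing over $i$ gives $\rho(Z)\geq m+m/k$. Comparing with Eq.~\ref{eq:upper} yields $k\geq m$.
\end{proof}

\end{document}
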